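# On Ignoring Ties in Steel's Test

Claude

*Autonomous unpublished manuscript*

## Abstract

This note asks whether Steel's test keeps its exact level when the Wilcoxon statistics are computed from midranks but referred to the critical values for untied data. Probabilities are conditional on the pooled tie pattern, and the samples are large and of comparable size. With two samples the answer is no. The worst tie pattern raises the one-sided level by $3\varphi(z)(1/n_0+1/n_1)/(2z)+o(1/N)$, where $z$ is the standardized critical value. With three or more samples the answer is yes, for every tie pattern, and the order of the margin is determined. The difference is caused by re-ranking each pair of samples, since under joint ranking the level can be exceeded for any number of samples. As a consequence, the untied tables control the familywise error rate in large samples from arbitrary populations, with no remainder term. This includes the ordinary Wilcoxon test.

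**Keywords**: Nonparametric Methods, Multiple Comparisons, Midranks, Lattice Distributions

**AMS Subject Classifications**: 62G10, 62J15, 62E20

## 1 Introduction and Review

Steel (1959) compares several treatments with one control by means of pairwise Wilcoxon statistics. Scholz (2023) obtained the moments and the joint asymptotic normality of these statistics, given the tie pattern of the pooled samples. He also looked numerically at the consequences of leaving out the tie correction. Here we ask whether leaving it out can ever push the exact rejection probability above the tabulated one.

Ties reduce the variance of a Wilcoxon statistic, see Hemelrijk (1952), Putter (1955) and Lehmann (2006). The limit theorems of Munzel and Hothorn (2001) and Scholz (2023) therefore show that any excess tends to zero. They do not show whether there is one. Exact computations for particular small samples go back to Lehman (1961) and Klotz (1966). Exact guarantees are available when every tie is resolved against rejection, as in Steel (1960) and the closed confidence intervals of Noether (1967), but that changes the statistic.

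The expansions of Bickel and van Zwet (1978), Robinson (1978) and Schneller (1989) do not settle the matter. They concern linear rank statistics whose scores do not cluster near a coarse lattice, and midranks near such a lattice turn out to be the critical case. Tying the observations in equal groups lowers the variance, but it also enlarges the jumps of the null distribution, in the manner described for independent sums by Esseen (1945). For two samples we show that the jumps can win, and we find the sharp constant.

A third sample changes the outcome. The two samples in a comparison then no longer exhaust the pool, and re-ranking them makes the statistic quadratic in the treatment assignments. That quadratic terms can suppress lattice effects is known in other settings, see Bentkus and Götze (1996). We show that here they do so for all tie patterns at once, so that ties always lower the level in large samples.

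This bears on a question left open by Scholz (2023), namely the relative merits of pairwise ranking and the joint ranking used by Dunn (1964). Koziol and Reid (1977) showed that the two are equivalent to first order. Only the former has the property just described.

The results are given in Sections 3 to 6. The three theorems are proved in the Appendix.

## 2 Assumptions and Notation

There are $n_0$ controls and $n_i$ observations under treatment $i=1,\ldots,K$. Let $N=n_0+\ldots+n_K$ and $p_i=n_i/N$. The ordered pooled observations occupy positions $a=1,\ldots,N$ with midranks $v_a$. The tie pattern ${\cal T}=(d_1,\ldots,d_m)$ lists the sizes of the consecutive blocks of equal values. Its coarseness is measured by
$$\lambda=\frac1{N^3}\sum_{\nu=1}^m d_\nu^3,\qquad h=N\sqrt\lambda .$$
If all blocks have the same size, then $h$ is that size.

Position $a$ carries the label $\omega_a\in\{0,\ldots,K\}$ of its sample. Under the null hypothesis, given ${\cal T}$, all arrangements of the labels are equally likely. If $X_{\nu i}$ counts the labels $i$ in block $\nu$, the Mann-Whitney statistics with and without ties are
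$$W_i^*=\sum_{\nu<\nu'}X_{\nu0}X_{\nu'i}+\frac12\sum_\nu X_{\nu0}X_{\nu i},\qquad W_i=\#\{a<b:\ \omega_a=0,\ \omega_b=i\}.$$
Both have mean $\mu_i=n_0n_i/2$, and $W_i$ has variance $\sigma_i^2=n_0n_i(n_0+n_i+1)/12$. The corresponding vectors are $W^*$, $W$ and $\mu$.

Treatment $i$ is declared effective when $W_i^*\le L_i$ or $W_i^*\ge U_i$. As in a table for untied data, the finite limits are integers. Some, but not all, limits may be infinite. This covers one-sided and two-sided tests, and also tests that leave some treatments unexamined. With $A=\prod_i(L_i,U_i)$, the tabulated and the actual level are
$$\alpha=P(W\notin A),\qquad \alpha({\cal T})=P(W^*\notin A).$$

We keep $K$ and $\rho>0$ fixed and assume

$C_1$: $\quad n_i\ge\rho N$ for $i=0,\ldots,K$,

$C_2$: $\quad$ those of $(U_i-\mu_i)/\sigma_i$ and $(\mu_i-L_i)/\sigma_i$ that are finite lie in $[\rho,1/\rho]$.

Nothing is assumed about ${\cal T}$.

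## 3 Conditional Significance Probabilities

A crude bound holds for all sample sizes. Reversing the order of the labels within each block fixes $W^*$ and changes the sign of $W-W^*$. Since $A$ is convex, this gives $\alpha({\cal T})\le2\alpha$. The factor two is familiar from mid-$p$-values, see Rubin-Delanchy, Heard and Lawson (2019). Our main result removes it.

**Theorem 1.** *Let $K\ge2$. There are positive $c$, $C$ and $N_0$, depending only on $K$ and $\rho$, such that under $C_1$ and $C_2$, for $N\ge N_0$ and every pattern ${\cal T}$ with at least one tie,*
$$c\,(\lambda+N^{-3/2})\ \le\ \alpha-\alpha({\cal T})\ \le\ C\,(\lambda+N^{-3/2}).\tag{1}$$

Thus the untied pattern is the unique least favorable one. For $K=1$ this is false at every critical value allowed by $C_2$. Let $\varphi$ be the standard normal density.

**Theorem 2.** *Let $K=1$, $L_1=-\infty$ and $z=(U_1-\mu_1)/\sigma_1$. Uniformly under $C_1$ and $C_2$,*
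$$\max_{\cal T}\alpha({\cal T})=\alpha+\frac{3\varphi(z)}{2z}\left(\frac1{n_0}+\frac1{n_1}\right)+o\!\left(\frac1N\right).\tag{2}$$
*This value is attained, up to the remainder, by a pattern with $(1+o(1))\,z\sqrt{n_0n_1/(3N)}$ blocks of nearly equal size. For the symmetric two-sided test the excess is twice as large.*

The constant has a simple interpretation. With equal blocks, $W_1^*$ moves in steps of $h$, and including a lattice point in the rejection region adds about $\varphi(z)h/(2\sigma_1)$ to the tail probability. The reduced variance subtracts about $\varphi(z)zh^2/(2N^2)$. The largest difference of the two is the term in (2). The proof shows that irregular patterns can do no better.

For $n_0=n_1=50$ and a one-sided level of $.05$, the leading term of the excess is $.0038$, and the indicated number of blocks is about five. The unfavorable patterns thus resemble an ordinary rating scale.

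## 4 An Example

The contrast can be seen in samples small enough for hand computation. Take $n_0=n_1=5$ and reject when $W_1^*\le4$. The tabulated level is $12/252=.0476$.

Let these be the only samples, with ${\cal T}=(3,6,1)$. Rejection occurs exactly when the treatment counts in the three blocks are $(3,2,0)$. Hence $\alpha({\cal T})=15/252=.0595$.

Now let the pool contain ten further observations under other treatments, with the proportional pattern ${\cal T}=(6,12,2)$. The same comparison can reject only when the treatment counts are $(5,0,0)$, $(4,1,0)$ or $(3,2,0)$. Counting the control samples that lead to rejection in each case gives
$$\alpha({\cal T})=\frac{6\cdot3003+180\cdot1397+1320\cdot540}{\binom{20}5\binom{15}5}=.0211 .$$

## 5 Population Sampling and Partial Hypotheses

Apart from convenience, there is a statistical reason for using the untied tables. The pooled tie correction depends on treatments that may have an effect. This is a known hazard of pooled resampling, see Westfall and Troendle (2008).

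For instance, take three large binary samples of equal size with success probabilities $.1$, $.1$ and $0$. The pooled formula gives only $(14/225)/.09=.69$ of the true variance of $W_1^*$. The two-sided conditional test at level $.05$, with critical value $2.212$, then declares the first treatment effective with limiting probability $.066$. Fixed critical values avoid this difficulty.

**Corollary.** *Let $K\ge1$, assume $C_1$ and $C_2$, and let $N$ exceed a bound depending only on $K$ and $\rho$. For independent samples from arbitrary distributions $F_0,\ldots,F_K$, the probability of declaring some treatment with $F_i=F_0$ effective is at most $\alpha$.*

To see this, replace every $F_i$ by $F_0$. This does not affect the comparisons in question. Then add one more sample of size $N$ from $F_0$, with limits $\pm\infty$. Given the enlarged tie pattern, Theorem 1 applies with $K+1$ and $\rho/2$. Averaging over the pattern proves the claim.

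In particular, the two-sample Wilcoxon test with midranks keeps its tabulated level for every population, although by Theorem 2 it does not do so for every tie pattern.

For $K\ge2$ the same guarantee holds in a randomized experiment, for those treatments that leave every subject's response as it would be under control. One applies Theorem 1 to the control responses of all $N$ subjects.

## 6 Joint Ranking

It remains to see whether Theorem 1 is due to re-ranking or merely to the number of samples. Let $n_0=\ldots=n_K=n$, and let $R_i^*$ be the sum of the pooled midranks of sample $i$. The joint ranking test rejects when $\max_i(R_i^*-R_0^*)\ge x$, where $x$ is an integer. Without ties each difference has variance $\sigma^2=nN(N+1)/6$.

Write $\alpha_J$ and $\alpha_J({\cal T})$ for the levels without and with ties. Let $\gamma$ be the density of the maximum of $K$ standard normal variables with common correlation $1/2$.

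**Theorem 3.** *Let $K\ge2$. Uniformly for $z=x/\sigma$ in $[\rho,1/\rho]$,*
$$\max_{\cal T}\alpha_J({\cal T})\ge\alpha_J+\frac{3\gamma(z)}{4zn}+o\!\left(\frac1N\right).$$

The proofs give no usable numerical value for $N_0$, and they do not cover levels that tend to zero. They also do not cover all pairwise comparisons, where the limiting covariance matrix is singular.

## Appendix

Throughout, $N$ is large, and $c$ and $C$ are positive constants that depend only on $K$ and $\rho$ and may change from place to place. All $O$ and $o$ terms are uniform. A quantity is *negligible* if it is $O(N^{-r})$ for every $r$. We write $|t|$ for the maximum norm and $\|x\|$ for the distance from $x$ to $2\pi\mathbb Z$. Put
$$\epsilon=\frac1{300},\qquad\tau=N^{-3/2+3\epsilon},\qquad\delta=\lambda+N^{-3/2}.$$

Let $f^*$ and $f$ be the characteristic functions of $W^*-\mu$ and $W-\mu$. The estimates for $W^*$ in A.1, A.3 and A.4 also apply to $W$, which is the case $h=1$.

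Let $P'$ and $E'$ refer to independent labels with probabilities $p_i$. The law $P$ is obtained from $P'$ by conditioning on the most likely of at most $(N+1)^K$ vectors of label totals. Hence
$$EY\le(N+1)^KE'Y\qquad\text{for }Y\ge0.\tag{3}$$

### A.1 A rough normal approximation

Let $\bar v_a=v_a-(N+1)/2$, so that $\sum\bar v_a^2=N^3(1-\lambda)/12$. Let $\psi(\omega_a)$ be the vector with coordinates $p_0I_{\{\omega_a=i\}}-p_iI_{\{\omega_a=0\}}$. Its covariance matrix is $12\Sigma$, where
$$\Sigma_{ij}=p_0p_i\,(p_j+p_0I_{\{i=j\}})/12 .$$
The eigenvalues of $\Sigma$ lie in $[c,C]$. Let $G\sim{\cal N}(0,\Sigma)$.

With $s_{ab}=\frac12\,\mathrm{sgn}(v_b-v_a)$ we have $W^*-\mu=\hat W+Q$, where
$$\hat W=\sum_a\bar v_a\psi(\omega_a),\qquad Q_i=\sum_{a\ne b}s_{ab}\,(I_{\{\omega_a=0\}}-p_0)(I_{\{\omega_b=i\}}-p_i).$$
In $EQ_i^2$ the terms with four distinct indices cancel by antisymmetry. Each term with three distinct indices is $O(1/N)$, and there are $O(N^2)$ other terms. So $EQ_i^2\le CN^2$.

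We now use a coupling in the manner of Hájek (1960). Draw independent labels $\omega'$. Remove a randomly chosen surplus of each overrepresented label, and fill these positions at random with the missing labels. The result $\omega$ has law $P$, the pairs $(\omega_a,\omega'_a)$ are exchangeable, and $\omega_a\ne\omega'_a$ has probability at most $CN^{-1/2}$. Since $\sum\bar v_a=0$, exchangeability gives
$$E|\hat W(\omega)-\hat W(\omega')|^2\le CN^{-1/2}\sum\bar v_a^2\le CN^{5/2}.$$

The vector $N^{-3/2}\hat W(\omega')$ has independent centered summands of size $O(N^{-1/2})$, and covariance matrix $(1-\lambda)\Sigma$. For $Z^*=N^{-3/2}(W^*-\mu)$, Lindeberg's replacement argument therefore yields
$$|Eg(Z^*)-Eg(\sqrt{1-\lambda}\,G)|\le C(N^{-1/4}M_1+N^{-1/2}M_3),\tag{4}$$
where $M_k$ bounds the partial derivatives of $g$ of order $k$.

Taking smoothed indicators for $g$ gives the following *box estimate*. For any box $B$, the probability $P(Z^*\in B)$ lies, up to $CN^{-1/8}$, between the probabilities that $\sqrt{1-\lambda}\,G$ falls in the boxes obtained by moving the faces of $B$ inward and outward by $N^{-1/8}$.

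Let $\Gamma(y)=P(G\in yN^{-3/2}(A-\mu))$. This function is increasing, and $c\le\Gamma'\le C$ on $[1/2,2]$ by $C_2$. By the box estimate, $\alpha-\alpha({\cal T})$ lies between the two numbers
$$\Gamma\!\left(\frac{1\pm CN^{-1/8}}{\sqrt{1-\lambda}}\right)-\Gamma(1)\pm CN^{-1/8},$$
where $\Gamma(\infty)=1$. This proves (1) when $\lambda>N^{-1/10}$, even for $K=1$.

From now on we assume $\lambda\le N^{-1/10}$. Then $h\le N^{19/20}$ and $\max d_\nu\le N^{29/30}$.

### A.2 The effect of breaking the ties

Let $|t|\le C\tau$, $s=N^{3/2}t$ and $q=s^T\Sigma s$, so that $|s|\le CN^{1/100}$. By (4),
$$f^*(t)=e^{-(1-\lambda)q/2}+O(N^{-1/5}),\qquad f(t)=e^{-q/2}+O(N^{-1/5}).\tag{5}$$
The difference can be found much more precisely:
$$f^*(t)-f(t)=\frac\lambda2\,q\,e^{-q/2}+O(|s|^2N^{-1/15}\delta).\tag{6}$$

To prove this, let $\xi=N^{-3/2}(W-W^*)$ and condition on the counts $X=(X_{\nu i})$, which determine $W^*$. Then $W-W^*$ is a sum of independent symmetric vectors, one for each block. Their coordinates are the centered untied Mann-Whitney statistics within that block. These have variances $X_{\nu0}X_{\nu i}(X_{\nu0}+X_{\nu i}+1)/12$ and covariances $X_{\nu0}X_{\nu i}X_{\nu j}/12$. Their fourth moments are $O(d_\nu^6)$, see Mann and Whitney (1947).

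It follows that $E|\xi|^4\le C\lambda^2$. Since $E|X_{\nu i}-p_id_\nu|\le\sqrt{d_\nu}$, it also follows that
$$E\,\big|E(\xi\xi^T\mid X)-\lambda\Sigma\big|\le\frac C{N^3}\sum_\nu d_\nu^{5/2}\le\frac{Ch^{3/2}}{N^2}\le CN^{-1/8}\delta .$$
The second inequality is Jensen's, with weights $d_\nu/N$. For the third, distinguish $h\ge N^{1/4}$ from $h<N^{1/4}$. By the conditional symmetry of $\xi$,
$$f^*(t)-f(t)=E\big[e^{{\rm i}s\cdot Z^*}(1-\cos(s\cdot\xi))\big]=\frac\lambda2\,qf^*(t)+O(|s|^2N^{-1/8}\delta+|s|^4\lambda^2).$$
Now (6) follows from (5) and $\lambda|s|^2\le CN^{-2/25}$.

### A.3 Midranks and lattices

For real scores $g=(g_a)$ on a set $S$ of positions define
$$\Delta_S(g)=\min_x\sum_{a\in S}(1-\cos(g_a-x))=\frac12\min_x\sum_{a\in S}|e^{{\rm i}g_a}-e^{{\rm i}x}|^2 .$$
We write $\Delta$ when $S$ contains all positions. The quantity $\Delta_S(g)$ is even in $g$, depends on the scores only modulo $2\pi$, and is unchanged when a constant is added to them. It is superadditive over disjoint sets, and its square root is subadditive in $g$. Also $\Delta_{\{a,b\}}(g)\ge c\|g_a-g_b\|^2$.

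If $S'$ is a simple random sample of size $pM$ from a set $S$ of size $M$, with $\rho\le p\le1-\rho$, then
$$\Big|E\exp\Big({\rm i}\sum_{a\in S'}g_a\Big)\Big|\le Ce^{-c\Delta_S(g)}.\tag{7}$$
Indeed, as in Erdős and Rényi (1959), the expectation equals
$$\frac1{2\pi P(\mathrm{Bin}(M,p)=pM)}\int_{-\pi}^\pi e^{{\rm i}pMx}\prod_{a\in S}\big(1-p+pe^{{\rm i}(g_a-x)}\big)\,dx .$$
The product has modulus at most $\exp\{-p(1-p)\sum(1-\cos(g_a-x))\}$. For some $x_0$, the sum in the exponent equals $M-(M-\Delta_S)\cos(x-x_0)$. This is at least $\Delta_S$, and also at least $M(1-\cos(x-x_0))/2$. The integral is thus at most $CM^{-1/2}e^{-c\Delta_S}$ in modulus, while the binomial probability is at least $cM^{-1/2}$.

Next let $S$ be the random set of positions that carry one of two given labels. For each $c_1>0$ there is $c_2>0$ with
$$Ee^{-c_1\Delta_S(\theta v)}\le CN^{K+1}e^{-c_2\Delta(\theta v)}\qquad\text{for all real }\theta .\tag{8}$$
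To see this, restrict $x$ in $\Delta_S$ to the $N$ multiples of $2\pi/N$ in $[0,2\pi)$, which changes the minimum by at most $\pi$. Bound the resulting maximum of exponentials by their sum, and use (3). With $y_a=1-\cos(\theta v_a-x)$ and $p=P'(a\in S)$, each term has $P'$-expectation $\prod_a(1-p+pe^{-c_1y_a})\le\exp(-c_2\sum y_a)$.

The third inequality says that the midranks cannot be close to a lattice of span appreciably larger than $h$:
$$\Delta(\theta v)\ge\frac{2N}3\left(\frac{N|\theta|}{N|\theta|+4\pi}-\frac{h|\theta|}{2\pi}\right)_+^2.\tag{9}$$
It rests on the familiar optimality of equal cells for quantizing a uniform variable. Let $Y$ be uniform on $[1/2,N+1/2]$, and let $V$ be the midrank of the position nearest to $Y$. Then $E(Y-V)^2=h^2/12$.

Put $\ell=2\pi/|\theta|$ and $\Lambda=x/\theta+\ell\mathbb Z$. Assigning each point to its nearest point of $\Lambda$ cuts the range of $Y$ into $k\le N/\ell+2$ intervals. If their lengths are $y_j$, then
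$$E\,\mathrm{dist}(Y,\Lambda)^2\ge\frac{\sum y_j^3}{12N}\ge\frac{N^2}{12k^2}.$$
By the triangle inequality, $\{12\,E\,\mathrm{dist}(V,\Lambda)^2\}^{1/2}\ge N\ell/(N+2\ell)-h$. Since $1-\cos(\theta v_a-x)\ge8\,\mathrm{dist}(v_a,\Lambda)^2/\ell^2$, this gives (9).

The expression in parentheses in (9) is concave in $|\theta|$. Evaluating it at the endpoints shows that, for fixed $0<\kappa<1$ and $N$ large depending on $\kappa$,
$$\Delta(\theta v)\ge cN^{6\epsilon}\qquad\text{for }\tau\le|\theta|\le2\pi\kappa/h .\tag{10}$$

### A.4 The effect of re-ranking

Let $K\ge2$. We show that $f^*(t)$ is negligible, uniformly in $t\in\mathbb R^K$, unless both
$$\|t_j-t_1\|<N^{-3/2+2\epsilon}\ \text{ for all }j\qquad\text{and}\qquad\Delta(2t_1v)\le N^{5\epsilon}.\tag{11}$$
Let $r_j(a)$ be the number of labels $j$ in the blocks below that of $a$, plus half their number in the block of $a$. Then
$$W_j^*=\sum_{\omega_a=j}r_0(a)=n_0n_j-\sum_{\omega_a=0}r_j(a),\qquad\sum_jW_j^*=\text{const}-\sum_{\omega_a=0}v_a .$$

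*Suppose the first condition fails* for some $j$, and put $\theta=t_j-t_1$. Fix the positions of all labels other than $1$ and $j$, and let $S$ be the remaining positions. Then $t\cdot W^*$ is a constant plus $\sum_{\omega_a=j}\theta r_0(a)$. By (7) and (3),
$$|f^*(t)|\le CN^KE'e^{-c\Delta_S(\theta r_0)}.$$

Put $M=N^{1-\epsilon}$, so that $\max d_\nu\le M$ and $\|\theta\|\ge M^{-3/2}$. Combine consecutive blocks into intervals of between $M$ and $2M$ positions, discarding a remainder. From these, form at least $cN^\epsilon$ disjoint triples $({\cal I}_1,{\cal I}_2,{\cal I}_3)$ of adjacent intervals.

The quantity $\Delta_{S\cap({\cal I}_1\cup{\cal I}_3)}(\theta r_0)$ depends only on the labels in its triple, so these quantities are independent under $P'$. It suffices to show that each exceeds $c$ with probability at least $c$. Superadditivity then bounds the last expectation by $\exp(-cN^\epsilon)$.

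With probability at least $1/2$, the set $S$ has at least $\rho M$ points in each of ${\cal I}_1$ and ${\cal I}_3$. Fix such labels on these two intervals. Choose at least $\rho M$ disjoint pairs $(a,b)$ with $a\in S\cap{\cal I}_1$ and $b\in S\cap{\cal I}_3$. For each pair,
$$r_0(b)-r_0(a)=Y+y_{ab}\le6M,$$
where $Y$ is the binomial number of controls in ${\cal I}_2$, and $2y_{ab}$ is a fixed nonnegative integer. It is enough to show that $H(Y)\ge c$ with probability at least $c$, where
$$H(y)=\sum_{(a,b)}\|\theta(y+y_{ab})\|^2 .$$

If $\|\theta\|\le1/(4M)$, then
$$2\|\theta(Y+y_{ab})\|\ge\|2\theta(Y+y_{ab})\|=2\|\theta\|(Y+y_{ab}).$$
So $H(Y)\ge\rho M\|\theta\|^2Y^2\ge c$ on the event $Y\ge\rho M/2$, whose probability tends to one.

If $\|\theta\|>1/(4M)$, take $k=1$ when $\|\theta\|\ge M^{-1/2}$, and $k=\lfloor\sqrt M\rfloor$ otherwise. In both cases $\|k\theta\|\ge cM^{-1/2}$. Therefore
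$$H(y)+H(y+k)\ge\rho M\|k\theta\|^2/2\ge c\qquad\text{for every }y .$$
Thus $H\ge c/2$ at a fixed fraction of the integers within $2\sqrt M$ of the mean of $Y$. Each of these integers has probability at least $cM^{-1/2}$, as required.

*Suppose the first condition holds and the second fails.* Fix the positions of the labels $2,\ldots,K$, and let $S$ be the remaining positions. Then
$$t\cdot W^*=\text{const}-\sum_{\omega_a=0}g_a,\qquad g_a=t_1v_a+\sum_{j\ge2}(t_j-t_1)r_j(a).$$
Since $2r_j(a)$ is an integer, $2g_a=2t_1v_a+O(N^{-1/2+2\epsilon})$ modulo $2\pi$. Subadditivity gives $\Delta_S(2t_1v)\le8\Delta_S(g)+CN^{4\epsilon}$. By (7) and (8),
$$|f^*(t)|\le CN^{K+1}\exp(CN^{4\epsilon}-cN^{5\epsilon}),$$
which is negligible. This proves the claim about (11).

To allow for half-integer values, let $\eta\in\{0,\frac12\}^K$ be the fractional part of $W^*$, and put
$$\Psi(t)=\sum_{k\in\{0,1\}^K}|f^*(t+2\pi k)| .$$
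Any function $u(\eta)$ with $|u|\le1$ is a linear combination of the functions $e^{2\pi{\rm i}k\cdot W^*}$, with coefficients of modulus at most one. Hence $|Eu(\eta)e^{{\rm i}t\cdot W^*}|\le\Psi(t)$. We claim that
$$\int_{2\tau<|t|\le\pi}\Psi(t)\prod_i\min(N^2,1/|t_i|)\,dt\le C(h\tau)^2=o(\delta).\tag{12}$$

The conditions (11) are invariant under shifts by $2\pi\mathbb Z^K$, so only points $t$ that satisfy them matter. Let $\Theta=\{\theta:\Delta(\theta v)\le N^{5\epsilon}\}$. By subadditivity and (10), any two points of $\Theta$ are either less than $\tau$ or more than $\pi/h$ apart.

Both $0$ and $2t_1$ belong to $\Theta$, and $|2t_1|<\tau$ would force $|t|\le2\tau$. Therefore $|t_1|>\pi/(2h)$, and then $|t_j|\ge|t_1|/2$ for all $j$. For each $k\ge1$, the points satisfying (11) with $k<2h|t_1|/\pi\le k+1$ fill a volume of at most $C\tau^K$. Their total contribution is at most $C\sum_k(h\tau/k)^K$. Since $K\ge2$, this proves (12).

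### A.5 Proof of Theorem 1

Round each half-integer coordinate of $W^*$ up or down by an independent fair coin, and call the result $\tilde W$. The characteristic function of $\tilde W-\mu$ is
$$E\Big[e^{{\rm i}t\cdot(W^*-\mu)}\prod_i\cos(t_i\eta_i)\Big].$$
It is bounded by $\Psi(t)$, and it equals $f^*(t)+O(\tau^2)$ for $|t|\le2\tau$.

Let $D(t)$ be the sum of $e^{-{\rm i}t\cdot(w-\mu)}$ over the integer points $w$ of $A\cap\prod_i[0,n_0n_i]$. On $|t|\le\pi$ we have $|D(t)|\le C\prod_i\min(N^2,1/|t_i|)$, and this bound has integral at most $C\log^KN$. Fourier inversion, (6) and (12) give
$$P(\tilde W\in A)-P(W\in A)=\frac\lambda2\,(2\pi)^{-K}\int_{\mathbb R^K}D(t)\,qe^{-q/2}\,dt+o(\delta).$$
Here the extension of the integral beyond $|t|\le2\tau$ is negligible.

The function $qe^{-q/2}$ is the derivative at $y=1$ of the characteristic function of $G/y$. The factor multiplying $\lambda/2$ is therefore a Riemann sum, of mesh $N^{-3/2}$, for the integral of the corresponding derivative of the density over $N^{-3/2}(A-\mu)$. It equals $\Gamma'(1)+o(1)$.

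The limits are integers, so $\tilde W\in A$ implies $W^*\in A$. Thus
$$\alpha-\alpha({\cal T})=\frac\lambda2\,\Gamma'(1)+\beta+o(\delta),\qquad\beta=P(W^*\in A,\ \tilde W\notin A).$$
It remains to show that
$$cN^{-3/2}-o(\delta)\le\beta\le CN^{-3/2}+o(\delta).\tag{13}$$

For an integer $y$ and a box $B$ of integer points in $\prod_{j\ge2}[0,n_0n_j]$, let
$$P_y=P\big(W_1^*=y+\tfrac12,\ (\lfloor W_2^*\rfloor,\ldots,\lfloor W_K^*\rfloor)\in B\big).$$
Apply Fourier inversion and (12), with $u(\eta)=I_{\{\eta_1=1/2\}}e^{-{\rm i}t\cdot\eta}$. For $|y-y'|\le J=\lfloor N^{29/20}\rfloor$ this gives
$$|P_y-P_{y'}|\le CJ\tau^2\log^KN+C(h\tau)^2=o(\delta).$$
Averaging over $y'$ yields
$$P_y=J^{-1}P(\eta_1=\tfrac12,\ W^*\in{\cal S})+o(\delta),\tag{14}$$
where ${\cal S}$ is the box of all $w$ with $y\le w_1<y+J$ and $(\lfloor w_2\rfloor,\ldots,\lfloor w_K\rfloor)\in B$.

The standardized width $JN^{-3/2}\sim N^{-1/20}$ is much larger than $N^{-1/8}$. So the box estimate gives $P(W^*\in{\cal S})\le CJN^{-3/2}$, and hence $P_y\le CN^{-3/2}+o(\delta)$. The same holds for each coordinate. The event in $\beta$ requires some $W_i^*$ to equal $U_i-\frac12$ or $L_i+\frac12$, and the upper bound in (13) follows.

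For the lower bound we may assume that $U_1$ is finite, after renumbering the treatments and reversing the order if necessary. Take $y=U_1-1$, and let $B$ consist of the accepted integer values of the other coordinates. Then $\beta\ge P_y/2$. Let ${\cal S}^-$ be ${\cal S}$ with its faces moved inward by $8N$. By the box estimate and $C_2$,
$$P(W^*\in{\cal S}^-)\ge cJN^{-3/2}.$$

Choose two tied positions $a,b$, and two positions $a',b'$ in two further, different blocks. Rearrange the labels in two stages.

1. Exchange the labels at $a,a',b,b'$ with those at four other distinct positions, chosen at random.
2. Toss two fair coins to decide whether to exchange the labels at $a,a'$, and whether to exchange those at $b,b'$.

The new arrangement again has law $P$. At most eight labels have changed, so $W^*$ has moved by at most $8N$.

Whatever the initial arrangement, the first stage places the labels $0,2,1,2$ at $a,a',b,b'$ with probability at least $\rho^4/2$. In that case one exchange of the second stage moves a label $0$ out of the block of $a$ and $b$. The other moves a label $1$ out of that block, and the two labels go to different blocks. Over the four outcomes, the mixed second difference of $\sum_\nu X_{\nu0}X_{\nu1}$ is therefore $1$. At least one outcome makes this sum odd, which means $\eta_1=\frac12$. Hence
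$$P(\eta_1=\tfrac12,\ W^*\in{\cal S})\ge\frac{\rho^4}8\,P(W^*\in{\cal S}^-).$$
With (14) this proves (13), and with it Theorem 1.

### A.6 The upper bound in Theorem 2

We use Beurling's majorant, see Vaaler (1985). Let
$$\chi(y)=\frac{|y|}{2\pi}+\Big(1-\frac{|y|}{2\pi}\Big)\frac y2\Big(\cot\frac y2+{\rm i}\Big)\qquad\text{for }0<|y|<2\pi ,$$
with $\chi(0)=1$ and $\chi=0$ elsewhere. The result we need is that the function
$${\cal B}(w)=\frac12+\frac1{2\pi}\,\mathrm{p.v.}\!\int\frac{e^{{\rm i}wy}}{{\rm i}y}\,\chi(y)\,dy$$
satisfies ${\cal B}(w)\ge I_{\{w\ge0\}}$, with equality at all integers. Note that $\chi$ is bounded and that $\chi(y)=1+{\rm i}y/2+O(y^2)$.

Fix $0<\kappa<1$, on which the remainders may now depend. Put $\ell=h/\kappa$ and $x=U_1-\mu_1$. Then
$$\begin{aligned}\alpha({\cal T})-\alpha&\le E{\cal B}\big((W_1^*-U_1)/\ell\big)-E{\cal B}(W_1-U_1)\\&=\frac1{2\pi}\int\frac{e^{-{\rm i}tx}}{{\rm i}t}\big[\chi(\ell t)f^*(t)-\chi(t)f(t)\big]\,dt .\end{aligned}$$

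For $K=1$ the statistic is a constant plus a sample sum of midranks. By (7) and (10), $f^*$ is negligible for $\tau\le|t|\le2\pi/\ell$. Likewise $f$ is negligible for $\tau\le|t|\le\pi$, and hence, by the periodicity of $|f|$, up to $2\pi-\tau$. The range $|t|>\tau$ thus contributes $O(\tau)=o(1/N)$.

For $|t|\le\tau$ write the bracket as $\chi(\ell t)(f^*-f)+(\chi(\ell t)-\chi(t))f$. By (5), (6) and $\ell\tau\le N^{-1/2}$, it equals
$$\Big(\frac\lambda2\,q+\frac{{\rm i}(\ell-1)t}2\Big)e^{-q/2}+O\big(s^2N^{-1/15}\delta+\ell|t|N^{-1/5}\big).$$
We integrate, using $N^3\Sigma\sim\sigma_1^2$ and $hN^{-3/2}\le\lambda+1/N$, and obtain
$$\alpha({\cal T})-\alpha\le\varphi(z)\Big(\frac h{2\kappa\sigma_1}-\frac{zh^2}{2N^2}\Big)+o\Big(\frac{h^2}{N^2}+\frac1N\Big).$$
The maximum of the right side over $h$ is at most
$$\frac{\varphi(z)N^2}{8\kappa^2z\sigma_1^2}+o(1/N)=\frac{3\varphi(z)}{2\kappa^2z}\Big(\frac1{n_0}+\frac1{n_1}\Big)+o(1/N).$$
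Letting $\kappa\uparrow1$ gives the upper bound in (2). For the two-sided test we apply it to each tail.

### A.7 Unfavorable patterns in Theorems 2 and 3

We treat both lower bounds together. For Theorem 2 let $T^*=W_1^*-\mu_1$, $x=U_1-\mu_1$, $\sigma=\sigma_1$ and $\gamma=\varphi$. For Theorem 3 let $T_i^*=R_i^*-R_0^*$, and drop the subscript $J$. Let $T$ be the untied version of $T^*$, and let $f^*$ and $f$ now refer to $T^*$ and $T$.

In the second case $T^*=(K+1)\hat W$, so (5) holds with $\Sigma$ multiplied by $(K+1)^2$. So does (6), with the same proof. Indeed, given $X$, the block terms of $T-T^*$ are independent and symmetric. They are linear combinations of centered Mann-Whitney statistics within the block, so their fourth moments are $O(d_\nu^6)$. Their covariance matrix is $d_\nu^2(d_\nu+1)/12$ times the empirical covariance matrix of $(K+1)\psi(\omega_a)$ over the block. This differs from $d_\nu^3(K+1)^2\Sigma$ by $O(d_\nu^{5/2})$ in absolute mean.

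*The pattern.* Put $\ell_0=N^2/(2z\sigma)$. Then $N$ and $x$ are of exact order $\ell_0^2$ and $\ell_0^3$. We use van der Corput's estimates (Titchmarsh 1986, Theorems 5.9 and 5.11). They imply that if $|g''|$ or $|g'''|$ is of exact order $1/\ell_0$ on an interval of length $O(\ell_0)$, then the sum of $e^{2\pi{\rm i}g(\ell)}$ over its integers is $O(\ell_0^{5/6})$.

This applies to $g(\ell)=(k_1N/2+k_2x)/\ell$ for any fixed integers $(k_1,k_2)\ne(0,0)$. By Weyl's criterion, for each fixed $\zeta>0$, the points $(N/(2\ell),\,x/\ell)$ with $\ell_0\le\ell\le(1+\zeta)\ell_0$ become uniformly distributed modulo one. Some of them therefore fall in $(\frac12,\frac12+\zeta)\times(1-\zeta,1)$. Letting $\zeta$ tend to zero slowly, we find an integer $\ell\sim\ell_0$ such that
$$N=m\ell+j,\qquad m\text{ odd},\qquad 0\le j=o(\ell),\qquad x^*-x=o(\ell),$$
where $x^*$ is the least multiple of $\ell$ not below $x$.

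Take $m$ blocks of sizes $\ell+j,\ \ell-j,\ \ldots,\ \ell+j$. Adjacent blocks have midranks that differ by $\ell$, and the middle block has midrank $(N+1)/2$. Hence $T^*\in\ell\mathbb Z^K$ and $h\sim\ell$.

*Its level.* Let $B^*$ be the cube with upper endpoints $x^*-\ell/2$, and with lower endpoints in $\ell(\mathbb Z+\frac12)$ within $\ell$ of $-N^2$. Put $\hat B^*(t)=\int_{B^*}e^{-{\rm i}t\cdot w}dw$. Inversion on $\ell\mathbb Z^K$ gives
$$1-\alpha({\cal T})=(2\pi)^{-K}\int_{|t|\le\pi/\ell}f^*(t)\hat B^*(t)\prod_i\frac{\ell t_i/2}{\sin(\ell t_i/2)}\,dt .$$
The same formula with span $1$ gives $1-\alpha$, in terms of $f$ and a cube $B$ with upper endpoints $x-\frac12$ and lower endpoints within $1$ of $-N^2$.

The range $|t|>2\tau$ contributes $o(1/N)$ to both integrals. For $K=1$ this follows from (7) and (10).

For joint ranking write $t\cdot T^*=\sum_{i=0}^Kt_iR_i^*$ with $t_0=-t_1-\ldots-t_K$. The function $\Delta(\theta v)$ has period $2\pi/\ell$. Applying (7), (8) and (10) to the labels $0$ and $i$ shows that $f^*(t)$ is negligible unless every $t_i-t_0$ is within $\tau$ of $(2\pi/\ell)\mathbb Z$.

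In that case, summing over $i$ shows that $t_0$ is within $\tau$ of a multiple of $2\pi/((K+1)\ell)$. All $t_i$ are then within $2\tau$ of that multiple, modulo $2\pi/\ell$. So either $|t|\le2\tau$, or $t$ lies in a set of volume $O(\tau^K)$ on which all $|t_i|\ge c/\ell$. That set contributes $O((\ell\tau)^K)=o(1/N)$. The argument for $f$ is the same, with span $1$.

On $|t|\le2\tau$ the product in the inversion formula is $1+O(\ell^2\tau^2)$, and $\int|\hat B^*|$ and $\int|\hat B|$ are at most $C\log^KN$. Hence
$$\alpha-\alpha({\cal T})=(2\pi)^{-K}\int_{|t|\le2\tau}\big[(f^*-f)\hat B^*+f\,(\hat B^*-\hat B)\big]\,dt+o(1/N).$$
By (6), the first term contributes $\lambda z\gamma(z)/2+o(1/N)$, as in A.5.

In the second term, $|\hat B^*-\hat B|$ has integral at most $C\ell\tau\log^KN$ over this range. By (5) we may thus replace $f$ by $e^{-q/2}$ at a cost of $o(1/N)$. What remains is, up to a negligible term, the difference of the normal probabilities of the two cubes. This difference is $-\gamma(z)\ell/(2\sigma)+o(1/N)$. Consequently
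$$\alpha({\cal T})-\alpha=\gamma(z)\Big(\frac\ell{2\sigma}-\frac{z\ell^2}{2N^2}\Big)+o(1/N)=\frac{\gamma(z)N^2}{8z\sigma^2}+o(1/N).$$

Inserting the two values of $\sigma^2$ completes the proofs of (2) and of Theorem 3. The number of blocks is $m\sim2z\sigma/N$, as stated in Theorem 2. The pattern is symmetric, so for $K=1$ it produces the same excess in both tails.
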